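# Limits of Information Sharing in Multitask Smoothed Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multitask smoothed support vector machine (SVM) of Peng, Wang, Liu and Lian (2026) links $M$ tasks of size $n$ through a feature-wise penalty. We show that it can fail to improve on the single-task rate even when all tasks have Gaussian classes and the same conditional law of the label. In an explicit example with $s$ relevant features out of $p$, where $\log M\ll s\ll n/M$, every sufficiently sparse fit has average excess misclassification risk at least of order $s/n$. Pooled sparse logistic regression attains $s\log(ep/s)/(Mn)$. The lower bound holds simultaneously for the hinge loss, all Gaussian-kernel bandwidths, and all penalties, convex or not, that do not increase when a feature's coefficients are moved toward zero or toward one another. We then determine how much smoothing removes the obstruction. For $p=s$, symmetric kernels of variance at most one, and a class of smooth perturbations of Gaussian tasks, the critical bandwidth is $\{2/(\sqrt3\pi)\}\log(n/s)$ as $n/s\to\infty$. Below it, every kernel has an instance with risk at least of order $s/n$. Above it, a specially constructed kernel gives risk $O_P\{s/(Mn)\}+o(s/n)$.

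*Key words and phrases:* Convolution smoothing, covariate shift, lower bound, multitask learning, phase transition, support vector machine.

## 1. Introduction

Multitask support vector machines (SVMs) fit one linear classifier per task and use a penalty to share information (Evgeniou and Pontil, 2004). Peng et al. (2026) recently developed a high-dimensional theory for such a method. They smooth the hinge loss by convolution, as in Wang et al. (2023), and penalize a common component and task-specific deviations, as in Cai et al. (2022). Suppose there are $M$ tasks of size $n$, with $s_\mu$ shared and $s_\alpha$ heterogeneous features out of $p$, and put $N=Mn$. Apart from smoothing bias, their squared error bound has order

$$
(s_\mu+s_\alpha)\,\frac{M+\log(p\vee N)}{N}. \tag{1.1}
$$

This is never smaller than $(s_\mu+s_\alpha)/n$, so additional tasks remove only a logarithm. One would hope for a gain of order $M$ when the tasks are closely related.

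We study the case in which all tasks have the same function $P(y=1\mid\mathbf x)$, and hence the same Bayes rule. Under suitable designs, a misspecified loss recovers a coefficient vector only up to scale (Li and Duan, 1989; see Chang et al., 2026, for the SVM). For Gaussian classes the scale of the SVM depends on the class separation (Koo et al., 2008), an instance of the sensitivity of misspecified fits to covariate shift (Shimodaira, 2000). Scale is irrelevant to a single classifier, but a multitask penalty compares coefficients across tasks. These facts leave open whether better tuning, another penalty, or more smoothing can recover the lost information.

Existing negative results for multitask learning have other causes. Negahban and Wainwright (2011) find a constant-factor loss for one block penalty when supports overlap little. Tian et al. (2026) prove lower bounds for broad families of regularizers when some tasks are contaminated. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) show that no algorithm can adapt to sources of unknown quality, even when they share an optimal classifier. Our example has identical supports, has no contamination, and is easy for logistic regression. To our knowledge, no lower bound for multitask SVMs was known in such a setting.

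Our contributions are as follows. First, we give one Gaussian example in which every sufficiently sparse fit with a feature-wise shrinkage penalty is held to the single-task rate, at every Gaussian-kernel bandwidth. The penalty may depend on the data and on the true distributions. Second, we extend the bound to all symmetric kernels with bandwidth below a logarithmic threshold, using a perturbed Gaussian example that depends on the kernel and bandwidth. Third, we construct kernels showing that, when $p=s$, this threshold is sharp, including its constant.

The threshold comes from a conflict between two symmetries. A margin loss $\phi$ estimates the log-odds when $e^{u/2}\phi'(u)$ is even; see Reid and Williamson (2010) for the links of margin losses. For a smoothed hinge loss, $\phi''$ is symmetric about a positive margin. Smooth losses can interpolate between the hinge and logistic losses (Zhang et al., 2012). We show that the two symmetries never hold together, and we find the exact exponential rate at which they can be reconciled.

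### 1.1 Organization and Notations

Section 2 describes the estimators and the tasks. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials below.

**Notations.** We write $[p]=\{1,\ldots,p\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf z_J$ for a subvector, and $I(\cdot)$ for an indicator. A vector is $k$-sparse if it has at most $k$ nonzero entries. The standard normal density and distribution function are $\varphi$ and $\Phi$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and absolute, and may change between appearances.

## 2. Multitask Smoothed SVM with Feature-wise Regularization

### 2.1 Problem Formulation

Let $M\ge2$ be even. Task $m$ supplies $n$ independent copies of $(\mathbf x,y)\in\mathbb R^p\times\{-1,1\}$, independently of the other tasks. A *kernel* is a symmetric probability density $K$ with $\int u^2K(u)\,du\le1$. For $X\sim K$ and $h\ge0$, put

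$$
T=1+hX,\qquad \phi_h(u)=\mathbb E(T-u)_+,\qquad w(u)=P(T>u).
$$

Then $\phi_h$ is the convolution-smoothed hinge loss, $\phi_0$ is the hinge loss, and $-w$ is the right derivative of $\phi_h$. For intercepts $\mathbf b\in\mathbb R^M$ and slopes $\mathbf B=(\boldsymbol\beta^{(1)},\ldots,\boldsymbol\beta^{(M)})\in\mathbb R^{p\times M}$, define

$$
\mathcal L(\mathbf b,\mathbf B)=\frac1N\sum_{m=1}^M\sum_{i=1}^n\phi_h\Big(y_i^{(m)}\big\{b^{(m)}+(\mathbf x_i^{(m)})^\top\boldsymbol\beta^{(m)}\big\}\Big).
$$

**Condition 1.** The penalty $\Omega:\mathbb R^{p\times M}\to[0,\infty]$ does not increase under either of the following operations:

(a) multiplying one row by a number in $[0,1]$;

(b) replacing two entries $x\ge x'$ of one row by $x-\vartheta$ and $x'+\vartheta$, where $0\le\vartheta\le(x-x')/2$.

We call $(\mathbf b,\mathbf B)$ a *$k$-sparse fit* if $\mathbf B$ has at most $k$ nonzero rows and is a local minimizer, with finite value, of $\mathcal L(\mathbf b,\cdot)+\Omega$ for **some** $\Omega$ satisfying Condition 1. Thus $\Omega$ and $\mathbf b$ may be chosen in any way after seeing the data.

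Let $\mathcal E_m$ be the probability of a nonpositive margin on a new observation from task $m$, minus the Bayes risk of that task. Write $\bar{\mathcal E}=M^{-1}\sum_m\mathcal E_m$.

**Remark 1.** Operation (b) is the transfer that defines Schur convexity (Marshall et al., 2011). Let $\mu_j$ be the mean of row $j$ and $\mathbf A_{j\cdot}$ the centered row. Neither operation increases $|\mu_j|$ or $\|\mathbf A_{j\cdot}\|$. Condition 1 therefore covers the penalty $\lambda(\|\boldsymbol\mu\|_1+\lambda_g\|\mathbf A\|_{2,1})$ of Peng et al. (2026), together with its adaptive, SCAD, MCP and $\ell_0$ versions.

It also covers every convex penalty that is invariant under negating a row and permuting the entries of a row. Examples are the quadratic penalty of Evgeniou and Pontil (2004), the group lasso, the dirty model of Jalali et al. (2010), and pairwise $\ell_1$ fusion.

### 2.2 Tasks with a Common Label Distribution

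**Condition 2.** There is an $s$-sparse unit vector $\boldsymbol\gamma$ such that, in task $m$, the label $y$ is uniform and

$$
\mathbf z:=y\mathbf x=U\mathbf d_m+(\mathbf I_p-\boldsymbol\gamma\boldsymbol\gamma^\top)\mathbf Z .
$$

Here $y$, $U$ and $\mathbf Z\sim\mathcal N(0,\mathbf I_p)$ are independent, $\boldsymbol\gamma^\top\mathbf d_m=1$, and $\|\mathbf d_m\|\le4$. The density of $U$ is

$$
q_m(u)\propto\exp\Big(\frac u2-\frac{u^2}{2\Delta_m^2}\Big)\{1+\psi_m(u)\},\qquad 1\le\Delta_m\le2,
$$

where $\psi_m$ is *admissible*: even, continuously differentiable, and such that $|\psi_m|+|\psi_m'|\le1/2$.

Since $\boldsymbol\gamma^\top\mathbf z=U$ and $q_m(u)=e^uq_m(-u)$, every task satisfies

$$
P(y=1\mid\mathbf x)=\{1+\exp(-\boldsymbol\gamma^\top\mathbf x)\}^{-1}.
$$

If $\psi_m=0$, the classes are Gaussian, with means $\pm\Delta_m^2\mathbf d_m/2$ and common covariance $\Delta_m^2\mathbf d_m\mathbf d_m^\top+\mathbf I_p-\boldsymbol\gamma\boldsymbol\gamma^\top$.

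The lower bounds use a *two-type design*. Odd tasks have the law of task 1, even tasks have the law of task 2, and

$$
\begin{gathered}
\gamma_1=\gamma_2=\gamma_3=\tfrac12,\qquad \gamma_4=\cdots=\gamma_s=\frac1{2\sqrt{s-3}},\\
\mathbf d_1=(3,0,-1,0,\ldots,0)^\top,\qquad \mathbf d_2=(0,3,-1,0,\ldots,0)^\top .
\end{gathered}\tag{2.1}
$$

## 3. Theoretical Analysis

Throughout, $s\le k\le p$ and $v=k\log(ep/k)$.

### 3.1 A Lower Bound for Gaussian Classes

**Condition 3.** For a sufficiently large constant $C_0$ and a sufficiently small constant $c_0>0$,

$$
s\ge C_0,\qquad v\le n,\qquad v\log^4(en/v)\le c_0\sqrt{ns}.
$$

When $p=k=s$, this asks only that $s$ and $n/s$ be large. Taking $k=p$ removes the sparsity restriction on the fit, while taking $k<p$ allows $p\gg n$.

**Theorem 1.** *Assume Condition 3. Take the design (2.1) with $\Delta_1=1$, $\Delta_2=2$ and $\psi_1=\psi_2=0$, and let $K$ be the standard Gaussian kernel. With probability at least $1-CMe^{-cs}$, simultaneously for all $h\ge0$ and all $k$-sparse fits,*

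$$
\max_{m\in[M]}\mathcal E_m\ge c\,\frac sn,\qquad \bar{\mathcal E}\ge c\min\Big\{\frac sn,\frac1M\Big\}. \tag{3.1}
$$

For $p=s$, pooled logistic regression has risk $O_P(s/N)$ by Theorem 3 below, so the loss is a full factor of $M$.

The proof shows that an accurate fit can neither give the two types different scales nor give them the same scale. Different scales order the coefficients of two tasks in the same way in most rows. Optimality then forces the same ordering on their empirical gradients, which the sampling noise prevents. A common scale would have to solve the population score equations of both types, and these have no common root.

**Remark 2.** In this example the population SVM slopes are $\kappa_1\boldsymbol\gamma$ and $\kappa_2\boldsymbol\gamma$, for distinct positive constants $\kappa_1,\kappa_2$ (Section S4). Hence $s_\mu=s_\alpha=s$, and (1.1) has order $s/n$ when $M\ge\log(p\vee N)$. Condition 2 of Peng et al. (2026) requires $Ms=o(n)$ here, and then (3.1) gives $\bar{\mathcal E}\ge cs/n$.

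The order of (1.1) is therefore unavoidable for these estimators even when only classification error is counted and the Bayes rules coincide. Cross-validating $(\lambda,\lambda_g,h)$ does not help.

### 3.2 The Critical Bandwidth

Define

$$
c_\star=\frac{2}{\sqrt3\,\pi}\approx0.368 .
$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Assume Condition 3 and $n/v\ge C_\varepsilon$. For every kernel $K$ and every*

$$
0\le h\le(1-\varepsilon)\,c_\star\log(n/v),
$$

*there is an admissible $\psi_2$ such that, in the design (2.1) with $\Delta_1=\Delta_2=1$ and $\psi_1=0$, all $k$-sparse fits satisfy (3.1) with probability at least $1-CMe^{-cs}$.*

For the converse, define a *pooled fit* as a minimizer of $\mathcal L(\mathbf 0,\cdot)$ over matrices whose columns all equal one $k$-sparse vector. The penalty that is zero on this set and infinite elsewhere satisfies Condition 1. Thus a pooled fit is a $k$-sparse fit.

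**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $h_\varepsilon$ such that, for each $h\ge h_\varepsilon$, some kernel has the following property. Under any tasks satisfying Condition 2, and for any $x\ge1$, with probability at least $1-1/x$ every pooled fit satisfies*

$$
\max_{m\in[M]}\mathcal E_m\le C\Big[x^2\frac vN+\exp\Big\{-\frac{h}{(1+\varepsilon)c_\star}\Big\}\Big].
$$

*With the logistic loss in place of $\phi_h$, the bound holds without the exponential term.*

Take $p=k=s$, with $M\to\infty$, $\log M=o(s)$ and $Ms\le n$. Theorems 2 and 3 then locate a sharp transition at $c_\star\log(n/s)$. A fixed fraction below this value, no kernel and no penalty in Condition 1 improves on the order $s/n$ throughout the model. A fixed fraction above it, the risk can be made $o_P(s/n)$. At $h=(1+\varepsilon)c_\star\log(N/s)$, it is $O_P(s/N)$. Sharing information in this model thus requires a bandwidth that diverges, whereas the theory of Peng et al. (2026) takes $h\to0$.

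**Remark 3.** The obstruction extends to other losses. Fix a convex, nonincreasing, Lipschitz loss $\phi$ that is bounded below and differentiable at zero with $\phi'(0)<0$. Suppose there is no $t>0$ for which $e^{u/2}\phi'(tu)$ is even almost everywhere. Then the conclusion of Theorem 2 holds under Condition 3, with all constants depending on $\phi$. This is verified at the end of Section S5.

## 4. Conclusions

Similar classifiers need not have similar SVM coefficients, and for feature-wise penalties this can cost a factor equal to the number of tasks. Gaussian smoothing does not repair the loss at any bandwidth. In the model of Condition 2, the best symmetric kernels begin to repair it at a logarithmic bandwidth with an explicit constant.

Several questions remain. Condition 1 does not cover the trace norm or penalties on whole columns, such as that of Duan and Wang (2023). For $M>n/s$, our bound has order $s/n$ only for the worst task. We also prove no lower bound above the critical bandwidth.

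## Supplementary Materials

### S1. Population Quantities

Fix a task satisfying Condition 2 and drop its index. We have $q(u)\le Ce^{u/2-u^2/8}$ everywhere and $q\ge c$ on $[-1,1]$. Every unit projection of $\mathbf z$ has sub-Gaussian norm at most $C$.

For $\boldsymbol\theta=(b,\boldsymbol\beta)$, put $t=\mathbf d^\top\boldsymbol\beta$ and $\mathbf e=(\mathbf I_p-\boldsymbol\gamma\boldsymbol\gamma^\top)\boldsymbol\beta$. The margin is

$$
V=yb+\mathbf z^\top\boldsymbol\beta=tU+yb+\mathbf e^\top\mathbf Z .
$$

For $t>0$, define

$$
r=(b^2+\|\mathbf e\|^2)^{1/2}/t,\qquad \rho(t)=\mathbb E\{Uw(tU)\}.
$$

Note that $\mathbb E\{\mathbf z\,w(tU)\}=\rho(t)\mathbf d$.

**Lemma S1.**

(a) *If $t\le0$, then $\mathcal E\ge c$. If $t>0$, then $\mathcal E\asymp\min(r^2,1)$ and $\|\boldsymbol\beta-t\boldsymbol\gamma\|\le5rt$.*

(b) *For $t>0$ and $T_0\in\mathbb R$, the variable $D=I(V<T_0)-I(tU<T_0)$ satisfies $\mathbb E|D|+\|\mathbb E\,\mathbf zD\|\le Cr$.*

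(c) *The function $\rho$ is nonincreasing, $|\rho|\le C$, and $|\rho(t)-\rho(t')|\le C|\log(t/t')|$.*

*Proof.* For $t>0$, let $Y=(yb+\mathbf e^\top\mathbf Z)/t$. It is symmetric and independent of $U$, with $\mathbb EY^2=r^2$ and $\mathbb EY^4\le3r^4$.

(a) By symmetry, $\mathcal E=\mathbb Eg(|Y|)$, where

$$
g(x)=\frac12\int_0^x(1-e^{-u})q(u)\,du\asymp\min(x^2,1).
$$

The moment bounds and the Paley–Zygmund inequality give $\mathcal E\asymp\min(r^2,1)$. Also $g(\infty)=1/2-P(U\le0)$, so the error is at most $1/2$ when $t>0$. By negation it is at least $1/2$ when $t<0$, and the same holds at $t=0$ by symmetry. Thus $\mathcal E\ge g(\infty)\ge c$ for $t\le0$. Finally, $\boldsymbol\beta-t\boldsymbol\gamma=\mathbf e-(\mathbf d^\top\mathbf e)\boldsymbol\gamma$.

(b) Given $(y,\mathbf Z)$, the event $D\ne0$ confines $U$ to an interval of length $|Y|$. Since $(1+|u|)q(u)\le C$, the Cauchy–Schwarz inequality gives $\mathbb E\{(1+|\mathbf a^\top\mathbf z|)|D|\}\le Cr$ for every unit vector $\mathbf a$.

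(c) For each $u$, the quantity $uw(tu)$ is nonincreasing in $t$. Moreover, $\rho(t)=\mathbb E\int_{-\infty}^{T/t}uq(u)\,du$. Its derivative in $\log t$ is $-\mathbb E\{(T/t)^2q(T/t)\}$, which is bounded. ∎

### S2. Uniform Empirical Bounds

In Sections S2 and S3 we assume Condition 3 and the design (2.1). Put

$$
\delta=\sqrt{s/n},\qquad \ell=\log(en/v),\qquad \nu=\ell^2\sqrt{v/n}.
$$

Then $\delta\le\nu$ and $\nu^2\le c_0\delta$, so $\nu\le c_0$. Let $P_n$ be the empirical measure of the task under discussion. A *sparse halfspace* is a set $\{yb+\mathbf z^\top\boldsymbol\beta<T_0\}$ with $k$-sparse $\boldsymbol\beta$, or the complement of such a set.

**Lemma S2.** *For each task, with probability at least $1-Ce^{-v}$, every intersection $S$ of at most two sparse halfspaces satisfies*

$$
\|(P_n-P)\{\mathbf z_{[s]}I(S)\}\|\le C\{\nu P(S)^{1/2}+\nu^2\}.
$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class with growth function $\Pi$, they imply that, with probability at least $1-Ce^{-v}$, every set $S'$ in the class satisfies

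$$
|P_n(S')-P(S')|\le C\{\sqrt{P(S')\Lambda}+\Lambda\},\qquad \Lambda=\{\log\Pi(2n)+v\}/n .
$$

For intersections of at most three sparse halfspaces, Sauer's lemma and a count of supports give $\Lambda\le Cv\ell/n$.

Let $\mathbf a$ be a unit vector supported on $[s]$. Choose $A=C\sqrt\ell$ so that $P(|\mathbf a^\top\mathbf z|>A)\le(v/n)^2$. The variable $\mathbf a^\top\mathbf z$ clipped to $[-A,A]$ equals

$$
\int_0^A\{I(\mathbf a^\top\mathbf z>u)-I(\mathbf a^\top\mathbf z<-u)\}\,du .
$$

Its contribution to the deviation is therefore at most $CA\{\sqrt{P(S)\Lambda}+\Lambda\}$. The part removed by clipping has absolute population mean at most $Cv/n$.

On the same event, for every $\mathbf a$, at most $j=\lceil Cv\ell\rceil\le n$ observations are clipped. Apply a sub-Gaussian union bound over subsets of size $j$, their signs, and a $1/2$-net of the unit sphere of $\mathbb R^s$. With probability at least $1-Ce^{-v}$,

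$$
\sup_{\mathbf a}\max_{|\mathcal J|=j}\sum_{i\in\mathcal J}|\mathbf a^\top\mathbf z_i|\le Cj+C\sqrt{j\{v+j\log(en/j)\}}\le Cv\ell^{3/2}.
$$

Divide by $n$ and add the three contributions. ∎

Define $\widehat{\mathbf G}_m(\boldsymbol\theta)=P_n\{\mathbf z_{[s]}w(V)\}$, and regard $\mathbf d_m$ as a vector in $\mathbb R^s$. Averaging Lemmas S1(b) and S2 over the threshold $T$ gives, for all losses and all $k$-sparse slopes with $t>0$,

$$
\|\widehat{\mathbf G}_m(\boldsymbol\theta)-\rho_m(t)\mathbf d_m\|\le C(r+\nu), \tag{S.1}
$$

$$
\|\widehat{\mathbf G}_m(\boldsymbol\theta)-P_n\{\mathbf z_{[s]}w(tU)\}\|\le C(r+\sqrt{c_0}\,\delta)\quad\text{if }r\le\delta. \tag{S.2}
$$

For (S.2), we applied Lemma S2 to $\{V<T_0\le tU\}$ and $\{tU<T_0\le V\}$. Both have probability at most $C\delta$.

Let $J=\{4,\ldots,s\}$. Let $\mathcal W$ be the set of nonincreasing functions $\omega:\mathbb R\to[0,1]$ with $\omega\ge1/2$ on $(-\infty,0)$. It contains $w(t\,\cdot)$ for every kernel, bandwidth and $t>0$. For task $m$, put $\boldsymbol\xi_m(\omega)=P_n\{\mathbf z_J\,\omega(U)\}$.

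**Lemma S3.** *For $m\ne m'$, with probability at least $1-Ce^{-cs}$, for all $\omega,\omega'\in\mathcal W$ the vector $\mathbf D=\boldsymbol\xi_{m'}(\omega')-\boldsymbol\xi_m(\omega)$ satisfies*

$$
\|\mathbf D\|\le C\delta,\qquad \sum_{j\in J}(D_j)_+\ge c\sqrt s\,\delta .
$$

*Proof.* Condition on the values of $U$ in both tasks. Except with probability $e^{-cn}$, at least $cn$ of them are negative.

Since $\mathbf d_m$ vanishes on $J$, we have $\boldsymbol\xi_m=(\boldsymbol\zeta_m)_J-\boldsymbol\gamma_J\,\boldsymbol\gamma_{[s]}^\top\boldsymbol\zeta_m$, where $\boldsymbol\zeta_m(\omega)=P_n\{\mathbf Z_{[s]}\omega(U)\}$. Sort the observations by $U$. Then $n\boldsymbol\zeta_m(\omega)$ is a convex combination of the partial sums, including the empty one, of a Gaussian random walk. Doob's inequality gives

$$
\mathbb E\sup_\omega\|\boldsymbol\zeta_m\|\le2\delta,\qquad \mathbb E\sup_\omega|\boldsymbol\gamma_{[s]}^\top\boldsymbol\zeta_m|\le2n^{-1/2}.
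$$

Both suprema are $n^{-1/2}$-Lipschitz functions of the Gaussian variables. Fix a small constant $c'$. By Gaussian concentration, they are at most $3\delta$ and $2n^{-1/2}+c'\delta$, respectively, except with probability $Ce^{-cs}$. This proves the first claim.

Now let $F(\omega,\omega')=\sum_{j\in J}\{\zeta_{m',j}(\omega')-\zeta_{m,j}(\omega)\}_+$. The summands are independent positive parts of centered normal variables with variance at least $c/n$. Hence $\mathbb EF\ge c''\sqrt s\,\delta$ for an absolute $c''>0$.

Symmetrization over $j$, the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) and Doob's inequality give $\mathbb E\sup|F-\mathbb EF|\le C\delta$. This supremum is $\sqrt2\,\delta$-Lipschitz, so it is at most $C\delta+c'\sqrt s\,\delta$ except with probability $e^{-cs}$. Since $\|\boldsymbol\gamma_J\|_1\le\sqrt s$,

$$
\sum_{j\in J}(D_j)_+\ge(c''-3c')\sqrt s\,\delta-C\delta .
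$$

Take $c'=c''/6$ and $C_0$ large. ∎

### S3. A General Lower Bound

Define the *gap* of a loss by

$$
\eta=\inf_{t>0}\{|\rho_1(t)|+|\rho_2(t)|\}.
$$

Call the loss *$c_1$-regular* if either $\eta\ge c_1$, or there is $t_*>0$ such that $\min\{|\rho_1(t)|,|\rho_2(t)|\}\ge c_1$ for all $t\notin[t_*,2t_*]$.

**Proposition S1.** *Fix $c_1>0$, and allow the constants in Condition 3 and (3.1) to depend on it. There is an absolute $C_1$ such that, with probability at least $1-CMe^{-cs}$, (3.1) holds for every $k$-sparse fit of every $c_1$-regular loss with $\eta\ge C_1\nu$.*

*Proof.* Work on the event that Lemma S2 holds for all tasks and that Lemma S3 holds, in both orders, for all pairs $(2l-1,2l)$. Let $t_m,r_m$ be the quantities of Section S1 for a given fit. If (3.1) fails with a sufficiently small $c$, Lemma S1(a) gives

$$
t_m>0,\qquad \max_mr_m\le\varepsilon_0,\qquad M^{-1}\sum_mr_m^2\le\varepsilon_0^2\delta^2, \tag{S.3}
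$$

where $\varepsilon_0$ is a small constant of our choice. We derive a contradiction.

Suppose $\boldsymbol\Xi$ is supported on nonzero rows of $\mathbf B$ in $[s]$, and that $\mathbf B+\vartheta\boldsymbol\Xi$ arises from $\mathbf B$ by operations (a) and (b) for all small $\vartheta>0$. Local minimality gives $\mathcal L(\mathbf b,\mathbf B+\vartheta\boldsymbol\Xi)\ge\mathcal L(\mathbf b,\mathbf B)$. By convexity, every subgradient in $\vartheta$ at such a point is nonnegative. Therefore

$$
\sum_{m}\sum_{j\le s}\Xi_{jm}\,\widehat G_{m,j}\big(b^{(m)},\boldsymbol\beta^{(m)}+\vartheta\boldsymbol\Xi_{\cdot m}\big)\le0 . \tag{S.4}
$$

Below we insert (S.1) or (S.2) in (S.4) and let $\vartheta\downarrow0$. This uses only the continuity of $t$, $r$ and $\rho_m$, so it also applies to the unsmoothed hinge loss.

We also use a property of (2.1). If $x_1d_{1,j}+x_2d_{2,j}\ge-\epsilon$ for $j=1,2,3$, then $3x_1\ge-\epsilon$, $3x_2\ge-\epsilon$ and $x_1+x_2\le\epsilon$. Hence

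$$
|x_1|+|x_2|\le3\epsilon . \tag{S.5}
$$

*Step 1: two accurate tasks have nearly the same scale.* By (S.3), some pair satisfies $r_{2l-1}+r_{2l}\le2\varepsilon_0\delta$. Relabel it as $(1,2)$. Suppose that $t_m-t_{m'}>\delta t_m$, where $\{m,m'\}=\{1,2\}$. Lemma S1(a) gives

$$
\|\boldsymbol\beta^{(m)}-\boldsymbol\beta^{(m')}-(t_m-t_{m'})\boldsymbol\gamma\|\le10\varepsilon_0\delta t_m .
$$

Since $\gamma_j\ge1/(2\sqrt s)$ on $J$, the set $J_0=\{j\in J:B_{jm}\le B_{jm'}\}$ has at most $400\varepsilon_0^2s$ elements.

Take $\mathbf D$ from Lemma S3 with $\omega=w(t_m\cdot)$ and $\omega'=w(t_{m'}\cdot)$. For each $j\in J\setminus J_0$ with $D_j>0$, set $\Xi_{jm}=-1$ and $\Xi_{jm'}=1$. Set all other entries to zero. This perturbation consists of operations (b), and it leaves $t_m$ and $t_{m'}$ unchanged. By (S.2) and (S.4),

$$
\begin{aligned}
0&\ge\sum_{j\in J}(D_j)_+-|J_0|^{1/2}\|\mathbf D\|-C\sqrt s\,(\varepsilon_0+\sqrt{c_0})\delta\\
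&\ge(c-C\varepsilon_0-C\sqrt{c_0})\sqrt s\,\delta .
\end{aligned}
$$

This is impossible for small $\varepsilon_0$ and $c_0$. Thus $t_2/t_1=1+O(\delta)$. Put $\tau=t_1$ and $\bar\rho_l=\rho_l(\tau)$. By Lemma S1(c), $\rho_l(t_l)=\bar\rho_l+O(\nu)$ for $l=1,2$.

*Step 2: the remaining tasks.* Let task $m$ have type $i\in\{1,2\}$, and put $\nu_m=r_m+\nu$. We claim that

$$
\rho_i(t_m)=\bar\rho_i+O(\nu_m),\qquad \tfrac12\le t_m/\tau\le2 . \tag{S.6}
$$

Fix a large absolute constant $C_2$. If $|t_m/\tau-1|\le C_2\nu_m$, the claim follows from Lemma S1(c) when $\varepsilon_0$ and $c_0$ are small.

Otherwise, let $\sigma$ be the sign of $t_m-\tau$. For $j\le3$ and $l\le2$, we have $B_{jm}=t_m\{1/2+O(r_m)\}$ and $B_{jl}=\tau\{1/2+O(\nu)\}$. Hence $B_{jm}-B_{jl}$ has sign $\sigma$. Apply operation (b) to these two entries. Then (S.1) and (S.4) give

$$
\sigma\{\rho_i(t_m)d_{i,j}-\bar\rho_l\,d_{l,j}\}\ge-C\nu_m,\qquad j\le3,\ l\le2 .
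$$

The choice $j=l=i$ gives $\sigma\{\rho_i(t_m)-\bar\rho_i\}\ge-C\nu_m$. The left side is nonpositive because $\rho_i$ is nonincreasing. This proves the first part of (S.6).

The choice $l\ne i$, together with (S.5), gives $|\rho_i(t_m)|+|\bar\rho_l|\le C\nu_m$. Consequently $|\rho_i(t_m)|+|\bar\rho_1|+|\bar\rho_2|<c_1$ for small $\varepsilon_0$ and $c_0$. In particular $\eta<c_1$, so regularity places both $\tau$ and $t_m$ in $[t_*,2t_*]$. This proves (S.6).

*Step 3: a common scale is impossible.* Apply operation (a) to row $j\le3$, taking $\Xi_{jm}=-B_{jm}$. Divide (S.4) by $M\tau$, and use (S.1), (S.6) and $M^{-1}\sum_m\nu_m\le2\nu$. This gives

$$
\pi_1\bar\rho_1d_{1,j}+\pi_2\bar\rho_2d_{2,j}\ge-C\nu,\qquad \pi_i=\sum_{m\text{ of type }i}\frac{t_m}{2M\tau}\ge\frac18 .
$$

By (S.5), $\eta\le|\bar\rho_1|+|\bar\rho_2|\le C\nu$. This contradicts $\eta\ge C_1\nu$ for large $C_1$. ∎

### S4. Proof of Theorem 1

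We show that $\eta$ exceeds a positive absolute constant for all $h\ge0$.

For the Gaussian kernel, $T/t\sim\mathcal N(a,\sigma^2)$ with $a=1/t$ and $\sigma=h/t$. Also $U\sim\mathcal N(\Delta^2/2,\Delta^2)$. Stein's identity gives

$$
\rho=\Delta^2\Big\{\frac{\Phi(\zeta)}2-\frac{\varphi(\zeta)}S\Big\},\qquad S^2=\sigma^2+\Delta^2,\qquad \zeta=\frac{a-\Delta^2/2}{S}.
$$

This expression is continuous on the closed quadrant $a,\sigma\ge0$. Its lower limit as $a+\sigma\to\infty$ is at least $\Delta^2/4$. It therefore suffices to show that no point of the quadrant is a zero for both $\Delta=1$ and $\Delta=2$.

Use $\Phi(\zeta)/\varphi(\zeta)=\int_0^\infty e^{\zeta x-x^2/2}dx$ and substitute $x=u/S$. The equation $\rho=0$ becomes

$$
\mathbb E\exp(W/S^2)=1,\qquad W=(a+\sigma^2/2)Y-Y^2/2,
$$

where $Y$ is exponential with mean 2. The law of $W$ does not involve $\Delta$. The function $\lambda\mapsto\mathbb Ee^{\lambda W}$ is finite and strictly convex on $[0,\infty)$, and equals 1 at zero. It thus equals 1 at no more than one positive $\lambda$, so at most one $\Delta$ gives a zero.

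Hence $\eta\ge c_1$ for an absolute $c_1>0$. Since $\nu\le c_0$, Proposition S1 applies to all bandwidths at once when $c_0\le c_1/C_1$. ∎

For $h=0$, $\rho_m$ decreases strictly from $\mathbb EU>0$ to $\mathbb E\{UI(U<0)\}<0$. At its zero $\kappa_m$, the population gradient vanishes at $(0,\kappa_m\boldsymbol\gamma)$. Since $\eta>0$, we have $\kappa_1\ne\kappa_2$, as used in Remark 2.

### S5. Proof of Theorem 2

The next identity quantifies the conflict between the two symmetries.

**Lemma S4.** *Let $a>0$, and let $w$ be bounded and measurable with $w(a+x)+w(a-x)=1$ almost everywhere. The odd function $\chi_a(u)=e^{-u^2/(4a)}\sin\{\pi u/(2a)\}$ satisfies*

$$
\int\chi_a(u)\,e^{u/2}w(u)\,du=\sqrt{\pi a}\,\exp\Big(\frac a4-\frac{\pi^2}{4a}\Big).
$$

*In particular, $e^{u/2}w(u)$ is not almost everywhere even.*

*Proof.* At $u=a+x$, we have $\chi_a(u)e^{u/2}=e^{a/4}e^{-x^2/(4a)}\cos\{\pi x/(2a)\}$, which is even in $x$. We may therefore replace $w$ by $1/2$ and evaluate the Gaussian integral. ∎

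**Lemma S5.** *There is an absolute $c_1>0$ with the following property. For every $(K,h)$, some admissible $\psi_2$ makes the loss $c_1$-regular in the design of Theorem 2, with*

$$
\eta\ge c_\varepsilon\exp\{-(1+\varepsilon)h/(2c_\star)\}\quad\text{for every }\varepsilon>0,
$$

*where $c_\varepsilon>0$ depends only on $\varepsilon$.*

*Proof. Step 1: choice of $\psi_2$.* The function $\rho_1$ is continuous, with limits $w(0)\mathbb EU>0$ at zero and $\mathbb E\{UI(U<0)\}<0$ at infinity. Let $t_0$ be a zero and replace $T$ by $T/t_0$. This changes neither the gap nor regularity. Now $\rho_1(1)=0$, and $T$ is symmetric about $a=1/t_0$ with variance at most $a^2h^2$. Define

$$
\mathfrak d=\sup_{\psi\text{ admissible}}\Big|\int u\,w(u)q_1(u)\psi(u)\,du\Big|,
$$

and choose $\psi_2$ attaining at least half of this supremum. Then $\mathfrak d/3\le|\rho_2(1)|\le2\mathfrak d$.

For fixed $t$, the function $u\{w(tu)-w(u)\}$ has constant sign, and $1/3\le q_2/q_1\le3$. Thus

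$$
\tfrac13|\rho_1(t)|\le|\rho_2(t)-\rho_2(1)|\le3|\rho_1(t)| . \tag{S.7}
$$

It follows that $\eta\ge\mathfrak d/9$.

*Step 2: losses with small $\mathfrak d$ are nearly logistic.* We claim that, along any sequence of normalized losses with $\mathfrak d\to0$,

$$
a\to0,\qquad w(u)\to(1+e^u)^{-1},\qquad \liminf ah\ge\pi/\sqrt3 . \tag{S.8}
$$

By Helly's theorem, every subsequence has a further subsequence along which $w\to w_\infty$ pointwise and $a\to a_\infty\in[0,\infty]$. Dominated convergence gives $\int uw_\infty q_1\psi=0$ for all admissible $\psi$. Since $q_1(u)\propto e^{u/2-u^2/2}$, the function $e^{u/2}w_\infty(u)$ is even almost everywhere.

If $a_\infty=\infty$, then $w_\infty\ge1/2$, which contradicts $w_\infty(u)\le e^{-u}$. Otherwise the symmetry about $a$ passes to the limit, and Lemma S4 forces $a_\infty=0$. Then $w_\infty(u)+w_\infty(-u)=1$ and $w_\infty(-u)=e^uw_\infty(u)$, so $w_\infty(u)=(1+e^u)^{-1}$.

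Hence $T-a$ converges in law to the standard logistic distribution, whose variance is $\pi^2/3$. Fatou's lemma completes (S.8).

*Step 3: regularity.* Under (S.8), $\rho_1(t)$ tends to $\mathbb E\{U/(1+e^{tU})\}$, which is strictly decreasing and vanishes at $t=1$. So there are absolute constants $c'>0$ and $0<\mathfrak d_0\le c'/12$ such that $\mathfrak d\le\mathfrak d_0$ implies $\rho_1(3/4)\ge c'$ and $\rho_1(3/2)\le-c'$.

In that case, monotonicity and (S.7) give $|\rho_1|\ge c'$ and $|\rho_2|\ge c'/6$ outside $[3/4,3/2]$. If instead $\mathfrak d>\mathfrak d_0$, then $\eta\ge\mathfrak d_0/9$. In both cases the loss is $c_1$-regular with $c_1=\mathfrak d_0/9$.

*Step 4: size of the gap.* Fix $\varepsilon'>0$ with $(1+\varepsilon')^2=1+\varepsilon$. By (S.8), either $\mathfrak d$ exceeds a positive constant depending only on $\varepsilon$, or

$$
a\le\tfrac14\qquad\text{and}\qquad 1/a\le(1+\varepsilon')\sqrt3\,h/\pi .
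$$

The first case needs no further argument. In the second, consider

$$
\psi(u)=c\,a^2\,\frac{\chi_a(u)e^{u^2/2}}{u}=c\,a^2e^{-\{1/(4a)-1/2\}u^2}\,\frac{\sin\{\pi u/(2a)\}}u .
$$

The last factor is $O(a^{-1})$, with derivative $O(a^{-2})$. The Gaussian factor is at most 1, with derivative $O(a^{-1/2})$. Thus $\psi$ is admissible for a small absolute $c$. Lemma S4 gives

$$
\mathfrak d\ge c\,a^{5/2}e^{-\pi^2/(4a)}\ge c_\varepsilon e^{-(1+\varepsilon')\pi^2/(4a)}\ge c_\varepsilon e^{-(1+\varepsilon)\sqrt3\pi h/4}.
$$

Since $\sqrt3\pi/4=1/(2c_\star)$, the lemma follows. ∎

Under the bandwidth restriction of Theorem 2, Lemma S5 gives $\eta\ge c_\varepsilon(v/n)^{(1-\varepsilon^2)/2}$. This exceeds $C_1\nu=C_1(v/n)^{1/2}\log^2(en/v)$ once $n/v\ge C_\varepsilon$. Proposition S1 now proves Theorem 2. ∎

For Remark 3, multiply $\phi$ by a positive constant so that $w=-\phi'_+$ is a survival function. Sections S1–S3 use the symmetry of $T$ only through the bound $\omega\ge1/2$ on $(-\infty,0)$, which can be replaced by $\omega\ge w(0)>0$. Step 1 of Lemma S5 still gives $\eta\ge\mathfrak d/9$, and $\mathfrak d>0$ by the hypothesis of the remark. Apply Proposition S1 with $c_1=\mathfrak d/9$ and $c_0\le c_1/C_1$.

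### S6. Proof of Theorem 3

Write $\epsilon_a=e^{-\pi^2/(4a)}$. We construct a loss that matches the exponent in Lemma S4.

**Lemma S6.** *For all small $a>0$, there is a symmetric random variable $X_a$ with a density such that:*

(a) *as $a\to0$, its variance tends to $\pi^2/3$, and its density tends to the standard logistic density uniformly on compact sets;*

(b) *the function $w_a(u)=P(a+X_a>u)$ satisfies $|\mathbb E\{Uw_a(U)\}|\le C\epsilon_a$ for every law of $U$ in Condition 2.*

*Proof.* Put $R=\pi/(2a)$ and

$$
G(x)=\frac1{2\pi\mathrm i}\int_{1/2-\mathrm iR}^{1/2+\mathrm iR}\frac{\pi\,e^{-a\zeta^2-\zeta x}}{\sin\pi\zeta}\,d\zeta .
$$

Substituting $\zeta=1/2+\mathrm i\lambda$ gives

$$
e^{u/2}G(u-a)=\frac12\int_{-R}^Re^{a(1/4+\lambda^2)}\frac{\cos\lambda u}{\cosh\pi\lambda}\,d\lambda, \tag{S.9}
$$

which is real and even in $u$. On the range of integration, $a\lambda^2\le\pi|\lambda|/2$. Also $\int_{\mathbb R}\cos(\lambda u)/\cosh(\pi\lambda)\,d\lambda=1/\cosh(u/2)$. By dominated convergence, $G$ and $G'$ tend to $(1+e^x)^{-1}$ and its derivative, uniformly on compact sets.

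On the segments $\zeta=\sigma\pm\mathrm iR$ with $-1/2\le\sigma\le3/2$, the integrand defining $G$ has modulus at most $Ce^{aR^2-\pi R-\sigma x}=C\epsilon_ae^{-\sigma x}$. Differentiating in $x$ costs a factor $O(R)$ there.

Integrate around the rectangle with vertical sides $\operatorname{Re}\zeta=\pm1/2$. These sides contribute $G(x)+G(-x)$, and the residue at zero is 1. Hence

$$
Q(x):=G(x)+G(-x)-1\quad\text{satisfies}\quad |Q(x)|+R^{-1}|Q'(x)|\le C\epsilon_ae^{|x|/2}. \tag{S.10}
$$

Next move the contour to $\operatorname{Re}\zeta=3/2$, across the pole at 1. For $x\ge0$, this shows that both $G(x)$ and $-G'(x)$ equal $e^{-a-x}+O(e^{-3x/2}+R\epsilon_a)$.

Let $L=a^{-2/3}$, and define $H=G-Q/2$ on $[-L,L]$. Then $H(x)+H(-x)=1$. For small $a$ we have $R\epsilon_a\le e^{-2L}$. Therefore both $H(x)$ and $-H'(x)$ equal

$$
e^{-a-x}+O(e^{-3x/2}),\qquad 0\le x\le L .
$$

They are thus positive on $[x_0,L]$ for an absolute $x_0$. They are positive on $[0,x_0]$ for small $a$ by the uniform convergence above.

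Extend $H$ linearly to zero on $[L,L+1]$, by zero beyond $L+1$, and to the left by $H(-x)=1-H(x)$. The result is the survival function of a symmetric variable $X_a$ with a density. Since $H(x)\le Ce^{-x}$ for $x\ge0$, dominated convergence gives the limit of the variance. This proves (a).

For $|u|\le L-1$, (S.10) gives $w_a(u)=G(u-a)+O(\epsilon_ae^{|u|/2})$. By (S.9), the function $uG(u-a)q(u)$ is odd, so it integrates to zero over this interval. Using $q(u)\le Ce^{u/2-u^2/8}$, we obtain

$$
|\mathbb E\{Uw_a(U)\}|\le C\epsilon_a+Ce^{-L^2/9}\le C\epsilon_a .
$$

This proves (b). ∎

*Proof of Theorem 3.* Set $a=(1+\varepsilon)\pi/(\sqrt3\,h)$, and let $K$ be the density of $X_a/(ah)$. Its variance tends to $(1+\varepsilon)^{-2}$ as $h\to\infty$, so it is a kernel for $h\ge h_\varepsilon$. Moreover,

$$
a\,\phi_h(u/a)=\mathbb E(a+X_a-u)_+,\qquad \epsilon_a^2=\exp\Big\{-\frac h{(1+\varepsilon)c_\star}\Big\}.
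$$

Multiplying the slope by $a$ does not change the classifier. We may therefore use the rescaled loss, whose derivative is $-w_a$. Let $\mathcal R_N(\boldsymbol\beta)$ be its pooled empirical risk, and let $\mathcal R=\mathbb E\mathcal R_N$. Lemma S6(b) gives $\|\nabla\mathcal R(\boldsymbol\gamma)\|\le C\epsilon_a$.

For a unit vector $\mathbf u$, Condition 2 gives $\mathbb E(\mathbf u^\top\mathbf z)^2\ge c$ and $\mathbb E(\mathbf u^\top\mathbf z)^4\le C$. By the Cauchy–Schwarz and Markov inequalities, there is an absolute $A$ such that

$$
\mathbb E\{(\mathbf u^\top\mathbf z)^2I(|\mathbf z^\top\boldsymbol\beta|\le A)\}\ge c/2\qquad\text{whenever }\|\boldsymbol\beta\|\le2 .
$$

By Lemma S6(a), the density of $a+X_a$ is bounded below on $[-A,A]$. Thus $\mathcal R$ is strongly convex on this ball, with an absolute constant.

The loss is 1-Lipschitz. Symmetrization, contraction and a net bound for sparse unit vectors give, for each $r>0$,

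$$
\mathbb E\sup_{\substack{\mathbf u\ 2k\text{-sparse}\\ \|\mathbf u\|\le r}}\big|(\mathcal R_N-\mathcal R)(\boldsymbol\gamma+\mathbf u)-(\mathcal R_N-\mathcal R)(\boldsymbol\gamma)\big|\le Cr\sqrt{v/N}.
$$

Take $r=C'(x\sqrt{v/N}+\epsilon_a)$ with $C'$ large. If $r>1/8$, the asserted bound is trivial. Otherwise, by Markov's inequality, with probability at least $1-1/x$ every $2k$-sparse $\mathbf u$ with $\|\mathbf u\|=r$ satisfies

$$
\mathcal R_N(\boldsymbol\gamma+\mathbf u)-\mathcal R_N(\boldsymbol\gamma)\ge cr^2-Cr(\epsilon_a+x\sqrt{v/N})>0 .
$$

By convexity along rays, the left side is also positive for $\|\mathbf u\|>r$. Since $\boldsymbol\gamma$ is $k$-sparse, every rescaled pooled fit lies within distance $r$ of $\boldsymbol\gamma$. Then $t_m\ge1/2$ and $r_m\le2r$ for all $m$, and Lemma S1(a) gives $\mathcal E_m\le Cr^2$.

For the logistic loss, $uq_m(u)/(1+e^u)$ is odd, so $\nabla\mathcal R(\boldsymbol\gamma)=0$. The same argument applies with $\epsilon_a$ replaced by zero. ∎
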